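\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\RRM}{\mathrm{RRM}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Iterated Recursive Rank Matching:\\ Entropy Decay and the Height of the Last-Mile Plateau}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive rank matching (RRM) pairs two point clouds by simultaneous median splits. In flow and interpolation tasks it is iterated: the particles move part of the way to their partners and are matched again. We ask how close they get when the partition changes from step to step. For absolutely continuous measures, we show that entropy relative to a log-concave target is convex along RRM interpolations. Hence the iteration converges exponentially, and Talagrand's inequality holds for RRM with its sharp constant. For $n$ particles a plateau appears. If the target is sampled from a positive Lipschitz density on $[0,1]^d$ and the order of the axes is chosen adversarially, its height is $n^{-1/d}$ up to logarithmic factors. Every particle gets this close to its partner within $O(\log n)$ steps and remains so. This holds from every start if the density is log-concave, and from a neighborhood independent of $n$ otherwise. For log-concave targets we also obtain a weaker vanishing bound under arbitrary rotations. For a smooth target with disconnected support, the plateau can be of order one.
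\end{abstract}

\section{Introduction}

Many uses of optimal transport, including shape morphing, color transfer and generative modeling, deform one point cloud gradually into another \cite{PC}. An exact assignment at every step is expensive, so cheaper couplings are substituted. Recursive partitioning gives one in $O(n\log n)$ time: split both clouds at their medians in a common direction, recurse, and pair the points that reach the same leaf \cite{NIO,HCP,BSP}.

Zhang, Wang and Zhang \cite{ZWZ} study the axis-cycling version under the name \emph{recursive rank matching} (RRM). They observe that such matchings lose resolution when the clouds are close, so that error curves level off at a positive plateau. They call this the \emph{last-mile} problem. Their interpolation experiments \cite[Section 6.2]{ZWZ} use the update
\begin{equation}\label{eq:iter}
x_i^{k+1}=(1-\alpha)x_i^k+\alpha\,y_{\pi_k(i)},\qquad i=1,\dots,n,
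\end{equation}
in which the matching $\pi_k$ between the cloud $X^k$ and the target $Y$ is recomputed at every step. Their analysis concerns a single matching. We ask about the iteration itself:
\begin{quote}
\emph{If each $\pi_k$ is a recursive rank matching and the partition changes with $k$, how close does $X^k$ get to $Y$?}
\end{quote}

With one fixed partition rule and no ties, the matching never changes and convergence is trivial, but the trajectories inherit the bias of that partition. Once the rule varies, a step towards one partner can undo the previous step. Since the matching is not optimal, nothing forces the Wasserstein distance to decrease. It is not evident that the plateau even tends to zero as $n$ grows, and we show that for some smooth targets it does not.

Our main result determines the worst-case plateau for axis-aligned partitions. Let $Y$ be a sample from a positive Lipschitz density on the cube. If the density is log-concave, or if $X^0$ starts within a fixed distance of it, then with high probability
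\[
\max_i\|x_i^k-y_{\pi_k(i)}\|_2\le Ce^{-ck}+Cn^{-1/d}(\log n)^C\qquad\text{for all }k,
\]
however the axes are ordered at each step (Theorem~\ref{thm:main} and Corollary~\ref{cor:iid}). Alternating between just two orders can keep $X^k$ at distance $cn^{-1/d}$ from $Y$ forever (Theorem~\ref{thm:lower}). The lower bound is not a quantization error, because both clouds have $n$ points and $X=Y$ is possible.

The mechanism behind the upper bound is the Brunn--Minkowski inequality, applied to corresponding cells of the two partitions. At the population level it gives an exact convexity inequality for relative entropy (Theorem~\ref{thm:convex}). For particles it holds only on cells well above the point spacing, and each change of partition coarsens the scale on which it is informative. The main work is to prevent this loss from accumulating.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:pop} defines the iteration and treats the population level. Section~\ref{sec:plateau} bounds the plateau, Section~\ref{sec:trap} constructs trapped configurations, and Section~\ref{sec:concl} states what remains open. The proofs are in the Appendix.

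\paragraph{Notation}
Throughout, $d\ge2$, $\alpha\in(0,1)$ and $Q=[0,1]^d$. A cloud $X$ is an $n$-tuple of points, with empirical measure $\mu_X$. We write $W_p$ for the Euclidean Wasserstein distances and $H(\mu|\nu)$ for relative entropy. Unless stated otherwise, diameters and closed $r$-neighborhoods $S^r$ refer to the maximum norm. Boxes are closed and may be degenerate, and $w(P)$ is the shortest side of a box $P$. Positive constants $c,C$ depend only on $d$, $\alpha$ and the target law $\nu$, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Related work}\label{sec:related}

\subsection{Recursive partition couplings}
The coupling by simultaneous median splits is the no-collision map of Nurbekyan, Iannantuono and Oberman \cite{NIO}; the associated distance appears in \cite{NN}. Related constructions are the Hilbert curve projection distance \cite{HCP}, HiMAP \cite{HiMAP}, and BSP-OT \cite{BSP}, which merges many randomized matchings. HiMAP uses block schedules of the kind considered here and shows that convex combinations of tree parametrizations are again tree parametrizations. Theorem 4.2 of \cite{ZWZ} bounds the cost of one matching from below in terms of nearest neighbors that the tree separates too early. We know of no earlier convergence guarantee for \eqref{eq:iter} under changing partitions.

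\subsection{Iterated sliced matching}
The closest dynamical results concern iterations built from one-dimensional projections, beginning with \cite{PKD}. Cozzi and Santambrogio \cite{CS} prove that the squared sliced distance decays at least like $1/t$ along the sliced Wasserstein flow when the target is an isotropic Gaussian. Thurin, Boyer and Nadjahi \cite{TBN} obtain polynomial rates for stochastic slice matching from a Gaussian source to such a target. They identify the propagation of density bounds as the obstacle to more general rates. These are population results for a different algorithm. For RRM a density bound does propagate, even for particles (Lemma~\ref{lem:excess}).

\subsection{Bisection and transport inequalities}
Simultaneous bisection is the device used by Hadwiger and Ohmann \cite{HO} to prove the Brunn--Minkowski inequality, and our starting point is theirs. Convexity of entropy along optimal transport is due to McCann \cite{McCann}. The inequality $W_2^2\le2H/\kappa$ was proved for Gaussian measures by Talagrand \cite{Tal}, by a coordinate-by-coordinate coupling, and for strongly log-concave measures in \cite{OV,BL}; the proof in \cite{BL} uses the Pr\'ekopa--Leindler inequality, as we do. Summing the displacements of cuts over a tree, as in Lemma~\ref{lem:ref}, goes back to Ajtai, Koml\'os and Tusn\'ady \cite{AKT}.

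\section{Iterated recursive rank matching}\label{sec:pop}

\subsection{Schedules and box trees}

\begin{definition}[Schedule]
A \emph{schedule} for $n$ points consists of an orthonormal frame and a binary tree whose nodes $v$ have sizes $n_v$. The root has size $n$, and nodes of size one are leaves. Every other node carries an axis of the frame and has children $v0,v1$ of sizes $\lfloor n_v/2\rfloor$ and $\lceil n_v/2\rceil$, in either order. Along each branch, no axis occurs twice within a block of depths $bd,\dots,bd+d-1$, where $b=0,1,\dots$
\end{definition}

A cloud is routed down the tree by sending to $v0$ the $n_{v0}$ points of $v$ that are lowest along the axis of $v$, with ties broken arbitrarily. The matching pairs the points of $X$ and $Y$ that reach the same leaf. The standard frame with cyclic axes gives Algorithm 1 of \cite{ZWZ}.

In \eqref{eq:iter}, $\pi_k$ is the matching of $X^k$ and $Y$ under an arbitrary schedule, which may depend on $Y$ and on the entire past. This covers random schedules and the cheapest of several runs. Put
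\[
\RRM_k=\Big(\frac1n\sum_i\|x_i^k-y_{\pi_k(i)}\|_2^2\Big)^{1/2},\qquad r_k=\max_i\|x_i^k-y_{\pi_k(i)}\|_2,
\]
so that $W_2(\mu_{X^k},\mu_Y)\le\RRM_k\le r_k$.

Write $|v|$ for the depth of $v$, and set $m_v=n_v/n$ and $t_h=2^{-h/d}$. Then $m_v\asymp t_{|v|}^d$, and every branch reaches depth $h$ if $2^h\le n$. A \emph{box tree} is a family $(A_v)$ of boxes in which $A_{v0}$ and $A_{v1}$ are the lower and upper parts of $A_v$ under a cut orthogonal to the axis of $v$. Starting from a common root box, routing $X$ and $Y$ produces box trees $(A_v)$ and $(B_v)$; any cut that weakly separates the two groups of points may be used. Because the cuts are parallel,
\begin{equation}\label{eq:E}
E_v=(1-\alpha)A_v+\alpha B_v
\end{equation}
is again a box tree. The box $E_v$ contains the updated positions of the particles routed through $v$.

\subsection{Entropy decay at the population level}

For an absolutely continuous law $\mu$, use an infinite schedule, start from $\R^d$, and cut each cell at its lower conditional median. Identify branches with binary expansions of $t\in[0,1]$. For almost every $t$ the cells shrink to a point $T_\mu(t)$, and $T_\mu$ has law $\mu$. As in \cite{ZWZ}, set
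\[
\RRM(\mu,\nu)=\|T_\mu-T_\nu\|_{L^2[0,1]}\ge W_2(\mu,\nu).
\]
We call $\nu$ \emph{$\kappa$-log-concave}, for $\kappa\ge0$, if it has a density $e^{-V}$ with $V:\R^d\to(-\infty,\infty]$ and $V-\frac\kappa2\|\cdot\|_2^2$ convex.

\begin{theorem}[Convexity along RRM interpolations]\label{thm:convex}
Let $\nu$ be $\kappa$-log-concave and let $\mu,\mu'$ be absolutely continuous. For any schedule, the law $\mu''$ of $(1-\alpha)T_\mu+\alpha T_{\mu'}$ satisfies
\[
H(\mu''|\nu)+\frac\kappa2\alpha(1-\alpha)\RRM^2(\mu,\mu')\le(1-\alpha)H(\mu|\nu)+\alpha H(\mu'|\nu).
\]
\end{theorem}

Relative entropy does not depend on the schedule, so it is a Lyapunov function for all schedules at once.

\begin{corollary}[No plateau at the population level]\label{cor:pop}
Let $\nu$ be $\kappa$-log-concave.
\begin{enumerate}
\item[(a)] If $\kappa>0$, then $\RRM^2(\mu,\nu)\le\frac2\kappa H(\mu|\nu)$ for every absolutely continuous $\mu$ and every schedule.
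\item[(b)] Let $H(\mu_0|\nu)<\infty$, and let $\mu_{k+1}$ be the law of $(1-\alpha)T_{\mu_k}+\alpha T_\nu$, with an arbitrary schedule at each step. Then $H(\mu_k|\nu)\le(1-\alpha)^kH(\mu_0|\nu)$.
\end{enumerate}
Neither the constant $2/\kappa$ nor the factor $1-\alpha$ can be improved in general.
\end{corollary}

Part (a) says that Talagrand's inequality survives, with the same dimension-free constant, when the optimal coupling is replaced by median splits.

\section{The last-mile plateau}\label{sec:plateau}

We return to $n$ particles. The results of this section are deterministic, apart from Corollary~\ref{cor:iid}. The target cloud enters only through a number $\delta$ with
\begin{equation}\label{eq:delta}
W_\infty(\mu_Y,\nu)\le\delta\le1/3 .
\end{equation}
If $\nu$ has a bounded density, then $1/n\le\nu(\{y_1\}^\delta)$ forces $\delta\ge cn^{-1/d}$.

\subsection{Axis-aligned schedules}

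\begin{assumption}[Lipschitz target]\label{ass}
The law $\nu$ is supported on $Q$ and has a strictly positive Lipschitz density $f$ there.
\end{assumption}

\begin{theorem}[Height of the plateau]\label{thm:main}
Under Assumption~\ref{ass} there are constants $c,C$ with the following property. Let $X^0$ and $Y$ be clouds in $Q$, let \eqref{eq:delta} hold, and suppose that either
\begin{enumerate}
\item[(i)] $f$ is log-concave, or
\item[(ii)] $W_1(\mu_{X^0},\nu)\le c$.
\end{enumerate}
Then, for every sequence of schedules in the standard frame and every $k\ge0$,
\[
r_k\le Ce^{-ck}+C\delta\big(\log(1/\delta)\big)^C .
\]
\end{theorem}

The proof has three parts. First, \eqref{eq:E} contracts the excess of $\mu_{X^k}$ over $\nu$ on all boxes, provided that scales are weighted by a sufficiently small power. This one-sided bound still permits holes in the cloud. Second, the bound lets us replace boxes by smooth test functions at almost no cost. On smooth test functions, one step multiplies the error by $1-\alpha$, up to a term quadratic in the displacements. Third, we show that this term is superlinear in the error even when holes are present. A bounded number of steps then halves the scale on which the cloud is accurate.

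For an i.i.d.\ sample from a density bounded above and below on a bounded connected Lipschitz domain, \cite[Theorem 1.1]{GTS} implies $W_\infty(\mu_Y,\nu)\le Cn^{-1/d}(\log n)^{3/4}$ with probability $1-O(n^{-2})$. Substituting this for $\delta$ gives the following.

\begin{corollary}[Sampled targets]\label{cor:iid}
Under Assumption~\ref{ass}, let $Y$ be an i.i.d.\ sample from $\nu$. With probability $1-O(n^{-2})$,
\[
r_k\le Cn^{-1/d}(\log n)^C\qquad\text{for all }k\ge C\log n,
\]
simultaneously for all starts and schedules allowed in Theorem~\ref{thm:main}.
\end{corollary}

Thus, after $O(n\log^2n)$ operations, no long mismatch remains and none reappears. What is left of the last mile is local: each particle is within a polylogarithmic number of point spacings of its partner.

\subsection{Rotated schedules}

In a rotated frame, cells that meet the boundary of the support need not be well shaped. A cruder argument, which ignores their shape, still shows that the plateau vanishes.

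\begin{theorem}[Arbitrary frames]\label{thm:rot}
Let $\nu$ have a log-concave density that is bounded between positive constants on a convex body $\Omega$ and vanishes outside it. Let $X^0$ and $Y$ be clouds in $\Omega$, and let \eqref{eq:delta} hold. For every sequence of schedules, in arbitrary frames,
\[
\RRM_k\le Ce^{-ck}+C\exp\big(-c\sqrt{\log(1/\delta)}\big)\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\section{Trapped configurations}\label{sec:trap}

The lower bounds use two orders of the axes within a block:
\[
\mathrm I=(1,2,3,\dots,d),\qquad \mathrm{II}=(2,1,3,\dots,d).
\]
A four-point pinwheel illustrates a single bad matching in \cite[Section 4.1]{ZWZ}. A related configuration reproduces itself under the iteration. For an integer $M\ge1$, let $b_M=\frac\alpha4(1-\alpha)^M$, $\epsilon=b_M/8$, and
\[
G_M=\{(-1,-\epsilon),\,(-\epsilon,-1),\,(\epsilon,1),\,(1,\epsilon)\}\times\{-1,1\}^{d-2}.
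\]

\begin{lemma}[Pinwheel trap]\label{lem:trap}
Measure distances in the maximum norm. Let $Y$ consist of $q$ points within $\epsilon/4$ of each point of $G_M$, and let $X^0$ consist of $q$ points within $1/4$ of each point of $\{-\frac12,\frac12\}^d$. Suppose that each of the first $k$ schedules begins with order {\rm I} or {\rm II}, and that neither is used more than $M$ times in a row. Then every point of $X^k$ is at distance at least $b_M/2$ from $Y$. If the last two of these orders differ, the distance is at least $b_1/2$.
\end{lemma}

Each particle is pulled towards two neighboring targets in turn and reaches neither. Planting the trap at the finest or the coarsest scale gives the following bounds.

\begin{theorem}[The plateau is attained]\label{thm:lower}
Let $n\ge2^d$ range over powers of $2^d$. All schedules below use the standard frame.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass}, let $Y$ be an i.i.d.\ sample from $\nu$. There are two deterministic schedules and a start $X^0$ in $Q$, with $W_1(\mu_{X^0},\mu_Y)\le Cn^{-1/d}$, such that alternating the schedules gives
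\[
\mathbb E\inf_{k\ge0}W_1(\mu_{X^k},\mu_Y)\ge cn^{-1/d}.
\]
\item[(b)] Let $\nu$ be uniform on $Q$. At each step, let an independent fair coin decide whether all blocks use order {\rm I} or all use order {\rm II}. For every $M$ there are $X^0,Y$ in $Q$ with $W_\infty(\mu_Y,\nu)\le Cn^{-1/d}$ and $\mathbb E\,W_1(\mu_{X^k},\mu_Y)\ge cn^{-1/d}$ for $2\le k\le M$. The constants do not depend on $M$.
\item[(c)] There are a law $\nu$ with a smooth compactly supported density and clouds $X^0,Y$, with $W_\infty(\mu_Y,\nu)\to0$ as $n\to\infty$, such that alternating two schedules gives $W_1(\mu_{X^k},\mu_Y)\ge c$ for all $k$ and $n$.
\end{enumerate}
\end{theorem}

By (a), Corollary~\ref{cor:iid} is sharp up to its logarithmic factor. By (b), choosing between the two orders at random does not improve the worst case over target clouds. By (c), smoothness of the target alone does not make the plateau vanish.

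\section{Conclusion}\label{sec:concl}

For log-concave targets, iterated RRM has no last-mile problem at the population level: relative entropy decays geometrically under every sequence of partitions. For sampled Lipschitz targets on the cube and axis-aligned schedules, the worst-case plateau lies at the point spacing $n^{-1/d}$, up to logarithms, and is reached in logarithmically many steps from the starts covered by Theorem~\ref{thm:main}.

\textit{Limitations and Future Work:} We do not know whether the rate $n^{-1/d}$ persists under arbitrary rotations, or whether every positive Lipschitz density attracts every start. We have not optimized the power of the logarithm, which depends on $\alpha$. The merged matchings of \cite{BSP} and the screened matchings of \cite{ZWZ} need not come from a single tree, so our theorems do not cover them.

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{theorem}{0}\setcounter{equation}{0}

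We use the Pr\'ekopa--Leindler inequality \cite{Gardner}: if nonnegative integrable functions satisfy $g((1-\alpha)x+\alpha y)\ge g_0(x)^{1-\alpha}g_1(y)^\alpha$ for all $x,y$, then $\int g\ge(\int g_0)^{1-\alpha}(\int g_1)^\alpha$. For $\kappa$-log-concave $\nu$ and boxes $A,B$ at Euclidean distance $\dist(A,B)$, it gives
\begin{equation}\label{eq:PL}
\nu((1-\alpha)A+\alpha B)\ge e^{\frac\kappa2\alpha(1-\alpha)\dist(A,B)^2}\,\nu(A)^{1-\alpha}\nu(B)^\alpha .
\end{equation}
We also need a form of the standard crossing bound for $k$-d trees. Lengths in it refer to the maximum norm of the frame.

\begin{lemma}\label{lem:cross}
Let $(A_v)$ be a box tree and let $\diam A_v\le\ell$. Summing over the descendants $u$ of $v$ with $|u|=|v|+g$,
\[
\sum_u\diam A_u\le C\ell\,2^{g-g/d},\qquad
\sum_u\vol(A_u^s\setminus A_u)\le Cs2^{g/d}(\ell+s2^{g/d})^{d-1}.
\]
\end{lemma}

\begin{proof}
For a set $I$ of axes, let $a_I(u)$ be the product of the sides of $A_u$ along $I$. At a cut along an axis in $I$, the values of $a_I$ at the children add up to its value at the parent. At any other cut, both children inherit the parent's value. A path of length $g$ has at most $(d-|I|)(g/d+2)$ cuts of the second kind. By induction on the subtree,
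$\sum_ua_I(u)\le C\ell^{|I|}2^{(d-|I|)g/d}$.
Take $|I|=1$ for the first bound. For the second, use $\vol(A_u^s\setminus A_u)=\sum_{|I|<d}(2s)^{d-|I|}a_I(u)$.
\end{proof}

\subsection*{The population iteration}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:convex}}]
We first check that $T_\mu$ is well defined. A point $U$ with law $\mu$ almost surely lies on no cut, and its branch is uniformly distributed. Apply Lemma~\ref{lem:cross} to the images of the cells under the coordinatewise arctangent. Their mean diameter at depth $h$ is $O(t_h)$, so the nested cells containing $U$ shrink to $\{U\}$ almost surely.

We may assume that both entropies on the right are finite. Let $A_v,B_v$ be the cells of $\mu,\mu'$, and define $E_v$ by \eqref{eq:E}. All these cells have positive $\nu$-measure. The $E_v$ of depth $h$ have disjoint interiors, so the measure $\lambda_h=\sum_{|v|=h}2^{-h}\nu(\,\cdot\,|E_v)$ satisfies
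\[
H(\lambda_h|\nu)=\sum_{|v|=h}2^{-h}\log\frac{2^{-h}}{\nu(E_v)} .
\]
By Jensen's inequality, the same sum with $A_v$ in place of $E_v$ is at most $H(\mu|\nu)$, and with $B_v$ it is at most $H(\mu'|\nu)$. Hence \eqref{eq:PL} gives
\[
H(\lambda_h|\nu)+\frac\kappa2\alpha(1-\alpha)\sum_{|v|=h}2^{-h}\dist(A_v,B_v)^2\le(1-\alpha)H(\mu|\nu)+\alpha H(\mu'|\nu).
\]
Along almost every branch $t$, the boxes $E_v$ shrink to $(1-\alpha)T_\mu(t)+\alpha T_{\mu'}(t)$. Thus $\lambda_h\to\mu''$ weakly. Also $\dist(A_v,B_v)$ increases to $\|T_\mu(t)-T_{\mu'}(t)\|_2$. Lower semicontinuity of $H(\cdot|\nu)$ and monotone convergence finish the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:pop}}]
Take $\mu'=\nu$. For (a), use $H(\mu''|\nu)\ge0$, divide by $1-\alpha$, and let $\alpha\uparrow1$. For (b), drop the distance term and iterate; finite entropy keeps every $\mu_k$ absolutely continuous.

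Every schedule couples a measure to its translate by the translation. Translates of $\nu=\mathcal N(0,\kappa^{-1}I)$ therefore give equality in (a). If $\nu$ is a product of standard exponential laws and $\mu_0$ is its translate by $b>0$ along the first axis, then $H(\mu_k|\nu)=(1-\alpha)^kb$.
\end{proof}

\subsection*{Axis-aligned schedules}

In this part Assumption~\ref{ass} holds, the frame is standard, and the root box is $Q$. Since $r_k\le\sqrt d$, we may assume that $\delta$ is below any fixed constant. Let $\rho(P,P')$ be the largest difference between corresponding endpoints of two boxes. For a given schedule, let $(R_v)$ be the box tree with $\nu(R_v)=m_v$. For any box tree $(A_v)$, put
\[
e_u=|\nu(A_u)-m_u|,\qquad S_v=\sum_{u\prec v}t_{|u|}^{1-d}(e_{u0}+e_{u1}),
\]
where $u\prec v$ means that $u$ is a strict ancestor of $v$.

\begin{lemma}[Displacement of cuts]\label{lem:ref}
All sides of $R_v$ are $\asymp t_{|v|}$, and $\rho(A_v,R_v)\le CS_v$.
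\end{lemma}

\begin{proof}
For a box $P\subset Q$, let $\Phi_P:Q\to P$ be the coordinatewise nondecreasing affine surjection. For a node $u$ with axis $j$, define
\[
F_u(P,q)=\int_{Q\cap\{z_j\le q\}}f\circ\Phi_P\Big/\int_Qf\circ\Phi_P,\qquad 0\le q\le1 .
\]
This makes sense for degenerate $P$. Assumption~\ref{ass} gives
\[
c\le\partial_qF_u\le C,\qquad |F_u(P,q)-q|\le C\diam P,\qquad |F_u(P,q)-F_u(P',q)|\le C\rho(P,P').
\]
Let $\bar q_u$ be the relative position of the cut in $R_u$. Then $F_u(R_u,\bar q_u)=p_u:=m_{u0}/m_u\in[\frac13,\frac23]$. So $\bar q_u\in[c,1-c]$, and $\diam R_u$ decays geometrically along branches. Hence $|\bar q_u-\frac12|\le C\diam R_u+1/n_u$ has a bounded sum along each branch. This proves the first claim.

Let $q_u$ be the relative position of the cut in $A_u$, arbitrary if that side has length zero, and put $F=F_u(A_u,q_u)$. Since $F\nu(A_u)=\nu(A_{u0})$,
\[
(F-p_u)m_u=(1-F)(\nu(A_{u0})-m_{u0})-F(\nu(A_{u1})-m_{u1}).
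\]
Writing $\rho_u=\rho(A_u,R_u)$, we obtain $|q_u-\bar q_u|\le C((e_{u0}+e_{u1})/m_u+\rho_u)$. If the sides being cut are $[a,b]$ and $[\bar a,\bar b]$, the two cuts differ by
\[
(1-q_u)(a-\bar a)+q_u(b-\bar b)+(q_u-\bar q_u)(\bar b-\bar a).
\]
Therefore $\rho_{ui}\le(1+Ct_{|u|})\rho_u+Ct_{|u|}^{1-d}(e_{u0}+e_{u1})$ for $i=0,1$. The second claim follows because $\sum_ht_h<\infty$.
\end{proof}

Fix a smooth probability density $\psi$ supported in $[-1,1]^d$. For $0<\ell\le1$ and a box $P\subset\R^d$, put
\[
\phi_P=\mathbf 1_P*\ell^{-d}\psi(\cdot/\ell),\qquad N_\ell(P)=\ell\max(\ell,\diam P)^{d-1}.
\]
Define the sharp and smooth discrepancies at scale $\ell$ by
\[
D_\ell(X)=\sup_P\frac{|\mu_X(P)-\nu(P)|}{N_\ell(P)},\qquad
\Delta_\ell(X)=\sup_P\frac{|\int\phi_P\,d(\mu_X-\nu)|}{N_\ell(P)} .
\]
Since $\phi_P$ is an average of indicators of translates of $P$, and $N_\ell\le2^dN_{\ell/2}$,
\begin{equation}\label{eq:scale}
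\Delta_\ell\le D_\ell,\qquad D_{\ell/2}\le2^dD_\ell .
\end{equation}
From now on $(A_v)$ and $(B_v)$ are the box trees of $X$ and $Y$.

\begin{lemma}[Discrepancy controls the cells]\label{lem:disc}
Let $D_\ell(X)\le\eps$ and $L\ge\log_2(2/\ell)$, with $L\eps$ below a suitable constant. Then $S_v\le CL\eps\ell$ whenever $t_{|v|}\ge\ell$, and $\rho(A_v,R_v)\le C\ell(L\eps)^{1/d}$ for every $v$.
\end{lemma}

\begin{proof}
We have $\mu_X(\operatorname{int}A_u)\le m_u\le\mu_X(A_u)$. Exhausting the interior by closed boxes gives $e_u\le\eps N_\ell(A_u)$. Put $\tau=\Lambda\ell(L\eps)^{1/d}$ for a large constant $\Lambda$, and require $L\eps\le\Lambda^{-d}$, so that $\tau\le\ell$.

We show by induction on depth that $\rho(A_v,R_v)\le\tau$ whenever $t_{|v|}\ge\tau$. If this holds for all $u\prec v$, then $\diam A_u\le Ct_{|u|}$ for these nodes. Hence, with $C$ independent of $\Lambda$,
\[
S_v\le C\eps\ell\sum_{h<|v|}\max(1,\ell/t_h)^{d-1}\le CL\eps\ell\max(1,\ell/t_{|v|})^{d-1}\le C\Lambda^{-d}\tau .
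\]
For large $\Lambda$, Lemma~\ref{lem:ref} closes the induction. The display also gives the first claim. Any deeper node $v$ has an ancestor $u$ with $\tau\le t_{|u|}<2\tau$, and $A_v\cup R_v\subset A_u\cup R_u$ has diameter at most $C\tau$.
\end{proof}

By \eqref{eq:delta}, $|\mu_Y(P)-\nu(P)|\le\nu((\partial P)^\delta)$, so
\begin{equation}\label{eq:DY}
D_\ell(Y)\le C\delta/\ell\qquad(\delta\le\ell\le1).
\end{equation}
Put $\sigma=C_*\delta\log(1/\delta)$. Lemma~\ref{lem:disc} for $Y$, with $\ell=\sigma$, gives $\rho(B_v,R_v)\le CC_*^{-1/d}\sigma$. Fix the constant $C_*$ large. Comparing $B_v$ with $R_v$, we then have $\sigma\ge\max(\delta,n^{-1/d})$ and, for every schedule,
\begin{equation}\label{eq:Y}
\begin{gathered}
\rho(B_v,R_v)\le\sigma\quad\text{for all }v,\\
w(B_v)\ge ct_{|v|}\quad\text{and}\quad m_v\le(1+C\sigma/t_{|v|})\,\nu(B_v)\quad\text{if }t_{|v|}\ge\sigma .
\end{gathered}
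\end{equation}

The next lemmas concern one step from a cloud $X$ in $Q$ to the cloud $Z$ given by $z_i=x_i+\alpha\xi_i$, where $\xi_i=y_{\pi(i)}-x_i$. Let $\omega=\max_v\rho(A_v,B_v)$. Given constants $C_0,K,\beta$, say that $X$ has \emph{excess} $a\ge0$ if
\[
\mu_X(P)\le\min\big\{C_0,\ 1+a+K(\sigma/w(P))^\beta\big\}\,\nu(P)\quad\text{for all boxes }P\subset Q\text{ with }w(P)\ge\sigma .
\]
This property does not refer to any schedule.

\begin{lemma}[The excess contracts]\label{lem:excess}
One can choose $C_0,K\ge1$ and $\beta\in(0,\frac12]$ so that the following hold. The cloud $Z$ always has excess $C_0$. If $X$ has excess $a$, then $Z$ has excess $a'=(1-\alpha)a+C\omega$. If $f$ is log-concave, one may take $a'=(1-\alpha)a$.
\end{lemma}

\begin{proof}
All constants below are independent of $K$ and $\beta$, which are chosen last.

\smallskip\noindent\textbf{Step 1: packing.}
Let $|v|=h$ and $t_h\ge\sigma$. By \eqref{eq:Y}, $w(E_v)\ge\alpha w(B_v)\ge ct_h$. If $E_v$ meets a set $S$, it follows that $\vol(E_v\cap S^{t_h})\ge cm_v$. Thus
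\begin{equation}\label{eq:pack}
\sum_{|v|=h,\ E_v\cap S\ne\emptyset}m_v\le C\vol(S^{t_h}).
\end{equation}
Taking $S=P$ and $\sigma\le t_h<2\sigma$ gives $\mu_Z(P)\le C_0\nu(P)$ whenever $P\subset Q$ and $w(P)\ge\sigma$. This defines $C_0$.

\smallskip\noindent\textbf{Step 2: one cell.}
Let $X$ have excess $a$. We claim that, for a small constant $\gamma\in(0,1)$ and every node of depth $h$ with $t_h\ge\sigma/\gamma$,
\begin{equation}\label{eq:cell}
m_v\le\big(1+a'+K'(\sigma/t_h)^\beta\big)\nu(E_v),\qquad K'=(1-\alpha)\gamma^{-\beta}K+C .
\end{equation}
Since $\nu(E_v)\ge ct_h^{d-1}\diam A_v$, there is a constant $\Lambda\ge1$ such that $\nu(E_v)\ge m_v$ when $\diam A_v>\Lambda t_h$. So assume $\diam A_v\le\Lambda t_h$.

If $w(A_v)<\gamma t_h$, enlarge every side shorter than $\gamma t_h$ to that length, within $Q$. The enlarged box has shortest side $\gamma t_h\ge\sigma$, so $m_v\le CC_0\gamma\Lambda^{d-1}t_h^d$. This is impossible for small $\gamma$. Hence $w(A_v)\ge\gamma t_h$ and
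\[
m_v/\nu(A_v)\le\min\{C_0,\ 1+a+K\gamma^{-\beta}(\sigma/t_h)^\beta\}.
\]
The arithmetic--geometric mean inequality, applied to each side, gives $\vol E_v\ge(\vol A_v)^{1-\alpha}(\vol B_v)^\alpha$. The logarithm of $\nu(P)/\vol P=\int_Qf\circ\Phi_P$ is Lipschitz with respect to $\rho$. Therefore
\[
\frac{m_v}{\nu(E_v)}\le e^{C\omega}\Big(\frac{m_v}{\nu(A_v)}\Big)^{1-\alpha}\Big(\frac{m_v}{\nu(B_v)}\Big)^\alpha
\le(1-\alpha)\frac{m_v}{\nu(A_v)}+\alpha\frac{m_v}{\nu(B_v)}+C\omega ,
\]
where we used that $\omega\le1$ and that both ratios are bounded by constants. If $f$ is log-concave, \eqref{eq:PL} removes $\omega$. Together with \eqref{eq:Y}, this proves \eqref{eq:cell}.

\smallskip\noindent\textbf{Step 3: an arbitrary box.}
Let $P\subset Q$ have $t=w(P)\ge\sigma$. The case $P=Q$ is trivial, so exclude it. Let $h_*$ be the last depth with $t_{h_*}\ge\sigma/\gamma$. Let $\mathcal V$ be the set of nodes of depth at most $h_*$ whose box $E_v$ lies in $P$ while the parent's box does not. We use that $\vol((\partial P)^r)\le C(r/t)\nu(P)$ for $r\le Ct$.

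A particle of $Z$ in $P$ is routed through a node of $\mathcal V$, or through a node of depth $h_*$ whose box meets $\partial P$. By \eqref{eq:pack},
\[
\mu_Z(P)\le\sum_{v\in\mathcal V}m_v+C(\sigma/t)\nu(P).
\]
Put $\lambda_v=\min(m_v,\nu(E_v))/\nu(P)$. The boxes of $\mathcal V$ have disjoint interiors, so $\sum_{\mathcal V}\lambda_v\le1$. If $v\in\mathcal V$ has depth $h$, then $t_h\le Ct$ and the parent's box meets $\partial P$. By \eqref{eq:pack}, the $\lambda_v$ at depth $h$ sum to at most $Ct_h/t$. Summing a geometric series gives $\sum_{\mathcal V}\lambda_v(t/t_{|v|})^{1/2}\le C_1$ for a constant $C_1\ge1$. H\"older's inequality then yields
\[
\sum_{v\in\mathcal V}\lambda_v(t/t_{|v|})^\beta\le C_1^{2\beta}.
\]
Inequality \eqref{eq:cell} remains true with $\lambda_v\nu(P)$ in place of $\nu(E_v)$. Hence
\[
\mu_Z(P)/\nu(P)\le1+a'+(C_1^{2\beta}K'+C)(\sigma/t)^\beta .
\]
Choose $\beta$ so small that $(1-\alpha)(C_1^2/\gamma)^\beta\le1-\alpha/2$. Then $C_1^{2\beta}K'+C\le(1-\alpha/2)K+C$, which is at most $K$ for large $K$.
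\end{proof}

For $\eta,\ell\in(0,1]$, call $X$ \emph{$(\eta,\ell)$-dominated} if $\mu_X(P)\le(1+\eta)\nu(P)$ for every box $P\subset Q$ with $w(P)\ge\eta\ell$. The property is preserved when $\eta$ increases.

\begin{lemma}[From smooth to sharp discrepancy]\label{lem:sharp}
If $X$ is $(\eta,\ell)$-dominated, then $D_\ell(X)\le C(\Delta_\ell(X)+\eta)$.
\end{lemma}

\begin{proof}
Given a box $P$, let $P_+=P^\ell$ and $P_-=\{x:\{x\}^\ell\subset P\}$, with $\phi_\emptyset=0$. The functions $g_+=\phi_{P_+}-\mathbf 1_P$ and $g_-=\mathbf 1_P-\phi_{P_-}$ take values in $[0,1]$. They vanish outside $(\partial P)^{2\ell}$, so $\int g_\pm\,d\nu\le CN_\ell(P)$.

Tile $Q$ by congruent cubes $U$ with side in $[\eta\ell,2\eta\ell]$. The cubes meeting $\partial P$ have total volume at most $C\eta N_\ell(P)$. On every other cube, $g_\pm$ oscillates by at most $C\eta$, and the cubes on which it does not vanish have total volume at most $CN_\ell(P)$. Since $g_\pm\ge0$, domination gives
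\[
\int g_\pm\,d\mu_X\le(1+\eta)\sum_U\nu(U)\sup_Ug_\pm\le\int g_\pm\,d\nu+C\eta N_\ell(P).
\]
Now $\mathbf 1_P=\phi_{P_-}+g_-$ bounds $\mu_X(P)-\nu(P)$ from above, and $\mathbf 1_P=\phi_{P_+}-g_+$ bounds it from below. In both cases we use $N_\ell(P_\pm)\le CN_\ell(P)$.
\end{proof}

\begin{lemma}[The smooth discrepancy contracts]\label{lem:contract}
Let $\ell=t_h$. Suppose that $X$ is $(\eps,\ell)$-dominated, $D_\ell(X)\le\eps$ and $\eps\ell\ge\sigma$. Put $L=\log_2(2/(\eps\ell))$. If $L\eps$ is below a suitable constant, then $\omega\le\ell$, $\max_i\|\xi_i\|_2\le\ell$, and
\[
\Delta_\ell(Z)\le(1-\alpha)\Delta_\ell(X)+C\delta/\ell+C(L\eps)^{1+1/d}.
\]
\end{lemma}

\begin{proof}
Let $s=\eps\ell$, and let $h'\ge h$ be the last depth with $t_{h'}\ge s$. Write $i\in u$ if $x_i$ is routed through $u$.

\smallskip\noindent\textbf{Step 1: the largest displacement.}
If $|u|=h'$ and $i\in u$, then $x_i\in A_u$ and $y_{\pi(i)}\in B_u$. By Lemma~\ref{lem:ref} and \eqref{eq:Y},
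\begin{equation}\label{eq:xi}
\|\xi_i\|_2\le C(\rho(A_u,R_u)+s).
\end{equation}
Lemma~\ref{lem:disc} and \eqref{eq:Y} now give
\begin{equation}\label{eq:sup}
\max_v\rho(A_v,R_v)+\omega+\max_i\|\xi_i\|_2\le C\ell(L\eps)^{1/d}\le\ell .
\end{equation}

\smallskip\noindent\textbf{Step 2: the mean displacement in a cell.}
Fix $v$ of depth $h$. Then $\diam A_v\le C\ell$ and $e_v\le C\eps\ell^d$. In this step, sums over $u$ range over descendants of $v$. Let $h<g\le h'$ and $|u|=g$. The box $A_u^s\cap Q$ has all sides at least $s$, so domination gives
\[
m_u-\nu(A_u)\le\eps\nu(A_u)+C\vol(A_u^s\setminus A_u).
\]
By Lemma~\ref{lem:cross} and $\eps\le s/t_g$, the positive parts of these differences sum to at most $C\ell^ds/t_g$. The differences themselves sum to $\pm e_v$. Hence $\sum_{|u|=g}e_u\le C\ell^ds/t_g$. Using the bound on $S_v$ in Lemma~\ref{lem:disc} and $h'-h\le CL$, we get
\[
\sum_{|u|=h'}m_uS_u\le m_vS_v+C\sum_{g=h+1}^{h'}t_g\sum_{|u|=g}e_u\le CLs\,m_v .
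\]
Lemma~\ref{lem:ref} requires no regularity of the boxes $A_u$. Combining it with \eqref{eq:xi} gives
\begin{equation}\label{eq:mean}
\frac1n\sum_{i\in v}\|\xi_i\|_2\le CL\eps\ell\,m_v .
\end{equation}

\smallskip\noindent\textbf{Step 3: Taylor expansion.}
For any box $P$, the second derivatives of $\phi_P$ are at most $C\ell^{-2}$. Hence
\[
|\phi_P(z_i)-(1-\alpha)\phi_P(x_i)-\alpha\phi_P(y_{\pi(i)})|\le C\ell^{-2}\|\xi_i\|_2^2 .
\]
The function $\phi_P$ is locally constant outside $(\partial P)^\ell$, so the left side vanishes unless $x_i\in(\partial P)^{2\ell}$. By \eqref{eq:sup}, such particles belong to nodes $v$ of depth $h$ with $R_v\subset(\partial P)^{C\ell}$. These nodes have total mass at most $CN_\ell(P)$. By \eqref{eq:sup} and \eqref{eq:mean}, the average over $i$ of the left side is at most
\[
C\ell^{-2}\cdot\ell(L\eps)^{1/d}\cdot L\eps\ell\cdot N_\ell(P)=C(L\eps)^{1+1/d}N_\ell(P).
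\]
Subtract $\int\phi_P\,d\nu$ and bound $\Delta_\ell(Y)$ by \eqref{eq:scale} and \eqref{eq:DY}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Put $\ell_j=2^{-j}$ and $\theta_j=j^{-d-2}$. Let $J$ be the largest $j\ge1$ such that
\begin{equation}\label{eq:J}
K\big(\sigma/(\theta_j^2\ell_j)\big)^\beta\le\theta_j^2 .
\end{equation}
For all $1\le j\le J$, \eqref{eq:J} holds and $\sigma\le\theta_j^2\ell_j$. In particular $J\le C\log(1/\delta)$. The failure of \eqref{eq:J} at $J+1$ gives
\begin{equation}\label{eq:lJ}
\ell_J\le C\sigma J^C\le C\delta(\log(1/\delta))^C .
\end{equation}
Call a cloud \emph{$j$-good} if it has excess $\theta_j^2$ and $\Delta_{\ell_j}\le\theta_j$. We consider $j_0\le j\le J$, where $j_0$ is a large constant. Since $\delta$ is small, $J\ge j_0$.

\smallskip\noindent\textbf{Step 1: goodness persists.}
Let $X$ be $j$-good. By \eqref{eq:J} it is $(2\theta_j^2,\ell_j)$-dominated. Lemma~\ref{lem:sharp} gives
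\begin{equation}\label{eq:up}
D_{\ell_j}(X)\le C_2(\Delta_{\ell_j}(X)+\theta_j^2)
\end{equation}
for a constant $C_2\ge1$. Apply Lemma~\ref{lem:contract} with $\ell=\ell_j=t_{jd}$ and $\eps=2C_2\theta_j$. Here $L\le Cj$, so $L\eps$ is small and $(L\eps)^{1+1/d}\le Cj^{-1/d}\theta_j$. Also $\delta/\ell_j\le\theta_j^2$. Thus
\begin{equation}\label{eq:rec}
\Delta_{\ell_j}(Z)\le(1-\alpha)\Delta_{\ell_j}(X)+Cj^{-1/d}\theta_j .
\end{equation}
Since $\omega\le\ell_j$, Lemma~\ref{lem:excess} turns excess $a$ into excess $(1-\alpha)a+C\ell_j$. For large $j_0$, it follows that $Z$ is $j$-good. So once $X^k$ is $j$-good, it remains so, and $r_k\le\ell_j$ from then on.

\smallskip\noindent\textbf{Step 2: the scale halves.}
After $k_1$ steps from a $j$-good cloud, the cloud has excess $(1-\alpha)^{k_1}\theta_j^2+C\ell_j$. By \eqref{eq:scale}, \eqref{eq:up} and \eqref{eq:rec}, it also satisfies
\[
\Delta_{\ell_{j+1}}\le2^dD_{\ell_j}\le C\big((1-\alpha)^{k_1}+j^{-1/d}\big)\theta_j .
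\]
Since $\theta_{j+1}\ge2^{-d-2}\theta_j$, we can fix constants $k_1$ and $j_0$ so that this cloud is $(j+1)$-good.

\smallskip\noindent\textbf{Step 3: entering the first scale.}
Suppose $X$ has excess $a$. Comparing $\mu_X$ and $\nu$ on a grid of mesh $\asymp\sqrt\sigma$, and using that both have mass one, gives $W_1(\mu_X,\nu)\le C(a+\sigma^{\beta/2})$. Moreover $\Delta_\ell(X)\le C\ell^{-d-1}W_1(\mu_X,\nu)$. So there is a constant $a_*>0$ such that, for small $\delta$, every cloud with excess $a_*$ is $j_0$-good. Fix $k_0$ with $(1-\alpha)^{k_0-1}C_0\le a_*/2$.

In case (i), Lemma~\ref{lem:excess} shows that $X^{k_0}$ has excess $a_*$.

In case (ii), let $\omega_k$ be the value of $\omega$ at step $k$, and put $\zeta_k=W_1(\mu_{X^k},\nu)$. The same lemma gives $X^{k_0}$ excess $a_*/2+C\max_{k<k_0}\omega_k$. Approximating indicators of boxes by $1/r$-Lipschitz functions gives $D_1(X^k)\le C(\zeta_k/r+r)$ for every $r>0$, hence $D_1(X^k)\le C\sqrt{\zeta_k}$. Lemma~\ref{lem:disc} with $\ell=1$ and \eqref{eq:Y} then give
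\[
\omega_k+r_k\le C\big(\zeta_k^{1/(2d)}+\sigma\big),\qquad \zeta_{k+1}\le r_k+\delta .
\]
As $k_0$ is a constant, $X^{k_0}$ has excess $a_*$ when $\zeta_0$ and $\delta$ are below a suitable constant.

In both cases $X^{k_0}$ is $j_0$-good. By Steps 1 and 2, for $k\ge k_0$ we have $r_k\le\ell_j$ with $j=\min\{J,\,j_0+\lfloor(k-k_0)/k_1\rfloor\}$. Together with \eqref{eq:lJ}, this proves the theorem.
\end{proof}

\subsection*{Rotated schedules}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rot}}]
In this proof, neighborhoods and diameters are Euclidean. At each step, the root box is a cube of bounded size, aligned with the current frame and containing $\Omega$. Say that $X$ satisfies $\mathcal P(a,s,\eps)$ if
\[
\mu_X(S)\le a\,\nu(S^s)+\eps\qquad\text{for every closed set }S .
\]
Let $f$ be the density of $\nu$ and put $a_1=\alpha^{-d}\sup_\Omega f/\inf_\Omega f$.

Consider one step from $X$ to $Z$. Let $\delta\le s\le s'\le1$ and $\theta=\sqrt{s/s'}$. Since $\delta\ge cn^{-1/d}$, we can choose $h\le\log_2n$ with $t_h\asymp\sqrt{ss'}$. All sums below are over nodes of depth $h$. Lemma~\ref{lem:cross} gives
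\[
\sum_v\nu(A_v^s\setminus A_v)+\sum_v\nu(B_v^s\setminus B_v)\le C\theta,\qquad
\sum_{\diam E_v>s'}m_v\le Ct_h/s'\le C\theta .
\]
Suppose that $X$ satisfies $\mathcal P(a,s,\eps)$ with $1\le a\le a_1$. Apply this to the union of the boxes $A_v$ with $m_v>a\nu(A_v)$, and argue in the same way for $Y$, which satisfies $\mathcal P(1,s,0)$. We get
\[
\sum_v(m_v-a\nu(A_v))_+\le\eps+C\theta,\qquad\sum_v(m_v-\nu(B_v))_+\le C\theta .
\]
By \eqref{eq:PL}, $a^{1-\alpha}\nu(E_v)\ge\min(a\nu(A_v),\nu(B_v))$. Thus $\sum_v(m_v-a^{1-\alpha}\nu(E_v))_+\le\eps+C\theta$. A box $E_v$ of diameter at most $s'$ that meets $S$ lies in $S^{s'}$. Hence $Z$ satisfies $\mathcal P(a^{1-\alpha},s',\eps+C\theta)$.

For an arbitrary cloud $X$ in $\Omega$, each $A_v$ contains a point $x\in\Omega$. Then $E_v\cap\Omega\supset(1-\alpha)x+\alpha(B_v\cap\Omega)$, so $a_1\nu(E_v)\ge\nu(B_v)$. The same argument shows that $Z$ satisfies $\mathcal P(a_1,s',C\theta)$.

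Now let $1\le p\le k$, $\theta=\delta^{1/(2p+1)}$ and $s_i=\delta\theta^{-2i}$, so that $s_p=\theta$. By induction, $X^{k-p+i}$ satisfies $\mathcal P(a_1^{(1-\alpha)^{i-1}},s_i,Ci\theta)$ for $1\le i\le p$. Consequently,
\[
\mu_{X^k}(S)\le\nu(S^\theta)+\eps'\quad\text{for all closed }S,\qquad\eps'=C(1-\alpha)^p+Cp\theta .
\]
By Strassen's theorem \cite{Strassen}, this implies that some coupling of $\mu_{X^k}$ and $\nu$ moves mass at most $\eps'$ farther than $\theta$. Taking $p=\min\{k,\lceil\sqrt{\log(1/\delta)}\rceil\}$ gives the asserted bound for $W_2(\mu_{X^k},\mu_Y)$.

Finally, let $\mathsf m(X)=\int\|x\|_2^2\,d\mu_X$. Expanding the square in \eqref{eq:iter} gives
\[
\alpha(1-\alpha)\RRM_k^2=(1-\alpha)\mathsf m(X^k)+\alpha\mathsf m(Y)-\mathsf m(X^{k+1})
\le C\big(W_2(\mu_{X^k},\mu_Y)+W_2(\mu_{X^{k+1}},\mu_Y)\big).
\]
The bound for $\RRM_k$ follows after decreasing $c$.
\end{proof}

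\subsection*{Lower bounds}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:trap}}]
Suppose that the current cloud has $q$ points in each open orthant. Under either order, the first $d$ levels separate the orthants of the source and the clusters of the target. The signs of coordinates $3,\dots,d$ are matched identically. In the first two coordinates, the clusters are assigned as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
source signs & $(-,-)$ & $(-,+)$ & $(+,-)$ & $(+,+)$\\
\midrule
order I & $(-\epsilon,-1)$ & $(-1,-\epsilon)$ & $(1,\epsilon)$ & $(\epsilon,1)$\\
order II & $(-1,-\epsilon)$ & $(\epsilon,1)$ & $(-\epsilon,-1)$ & $(1,\epsilon)$\\
\bottomrule
\end{tabular}
\end{center}
Fix a particle and one of its first two coordinates. Multiply that coordinate by its initial sign, add $2\epsilon$, and call the result $z$. By the table, the same expression for the partner is nonnegative under both orders and at least $1/4$ under one of them. Initially $z\ge1/4$. Each step replaces $z$ by at least $(1-\alpha)z$, and the favorable order makes it at least $\alpha/4$.

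By induction, $z\ge b_M>2\epsilon$ up to time $k$, so no particle leaves its orthant. If the last two orders differ, then $z\ge b_1$. Every target point has one of its first two coordinates in $[-2\epsilon,2\epsilon]$. The distance to $Y$ is therefore at least $b_M-4\epsilon=b_M/2$, and at least $b_1-4\epsilon\ge b_1/2$ in the second case.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
(a) Let $h=\log_2n-d$. Both schedules use order I in the blocks above depth $h$. In the last block, one uses I and the other II. Almost surely the coordinates of $Y$ have no ties. Each node $v$ of depth $h$ receives $2^d$ target points.

Condition on the assignment of indices to these nodes and on the positions of all points outside $v$. The assignment is described by coordinate comparisons between points of different nodes. Hence the points of $v$ are conditionally i.i.d.\ from $\nu$ restricted to a box $P_v$ whose interior contains no other target point. Identify $P_v$ with $[-2,2]^d$ by a coordinatewise increasing affine map. Take $M=1$, and call $v$ a \emph{trap} if it has one target point within $\epsilon/4$ of each point of $G_1$. Since $f$ is bounded above and below, this has probability at least a constant $p_0>0$.

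In each trap, start the particles at $\{-\frac12,\frac12\}^d$. In the other nodes, start them at the target points. The particles of $v$ then lie in the smallest box containing the target points of $v$, so Lemma~\ref{lem:cross} gives $W_1(\mu_{X^0},\mu_Y)\le Cn^{-1/d}$. As long as this inclusion holds, both schedules route these particles to $v$, and the update preserves the inclusion. By Lemma~\ref{lem:trap}, each particle in a trap stays at distance at least $c\,w(P_v)$ from all of $Y$, forever.

It remains to discard thin traps. The expected number of traps is at least $p_02^h$. By Lemma~\ref{lem:cross}, at most $p_02^h/4$ nodes have $\diam B_v>\Lambda n^{-1/d}$, for a large constant $\Lambda$. Any other node with $w(P_v)\le\gamma n^{-1/d}$ contains two target points that are within $\Lambda n^{-1/d}$ in all coordinates and within $\gamma n^{-1/d}$ in one coordinate. The expected number of such pairs in $Y$ is at most $C\gamma\Lambda^{d-1}n$, which is below $p_02^h/4$ for a small constant $\gamma$. Thus the expected number of traps with $w(P_v)>\gamma n^{-1/d}$ is at least $p_02^h/2$. The claim follows from $W_1(\mu_X,\mu_Y)\ge\frac1n\sum_i\dist(x_i,Y)$.

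(b) Tile $Q$ by $n2^{-d}$ congruent dyadic cubes and identify each with $[-2,2]^d$. In each, place the targets at $G_M$ and the particles at $\{-\frac12,\frac12\}^d$. Then $W_\infty(\mu_Y,\nu)\le Cn^{-1/d}$. Under either order, the blocks before the last one separate the tiles. So Lemma~\ref{lem:trap} applies in each tile up to time $M$, for every outcome of the coins. For $k\ge2$, the last two orders differ with probability $1/2$.

(c) Take $M=1$. Choose a smooth probability density on $\R$ that is positive exactly on $(-\epsilon/4,\epsilon/4)$. Let $\nu$ be the equal mixture of the translates of its $d$-fold product by the points of $G_1$. Divide each component into $q=n2^{-d}$ boxes of equal mass by a grid of coordinate quantiles, and put one target point in each. The mesh tends to zero, so $W_\infty(\mu_Y,\nu)\to0$. Take $X^0$ as in Lemma~\ref{lem:trap} and alternate the two orders.
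\end{proof}

\end{document}
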